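# PENALTY METHODS IN BANACH SPACES UNDER POINTWISE CONDITIONS OUTSIDE THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**1.** We study the minimization of a function $f:X\to(-\infty,+\infty]$ over a nonempty closed convex subset $\Omega$ of a real Banach space $X$. Throughout, $f^*=\inf_\Omega f<+\infty$ and $F_k=f+\Phi_k$, where $\Phi_k:X\to(-\infty,+\infty]$ are penalty functions.

Level sets are the sets $\{f\le c\}$, and $B$ is the closed unit ball. The set $\Omega$ is *solid* if it has interior points. A set is *inner* if it lies at positive distance from $X\setminus\Omega$. We say that *the method converges* if $\inf F_k\to f^*$ and every sequence $x^k$ with $F_k(x^k)-\inf F_k\to0$ has the following properties:

- $f(x^k)\to f^*$ and $\Phi_k(x^k)\to0$;
- each of its subsequences has a weakly convergent subsequence;
- all the resulting weak limits belong to $\Omega$ and minimize $f$ there.

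**Theorem 1.** *Let $\Omega$ be solid, let the level sets of $f$ be weakly compact, and let the functions $\Phi_k$ be quasi-convex. Suppose that*

1° *$\limsup_k\Phi_k(x)\le0$ at every point of a set $S\subset\Omega$ with $\inf_Sf=f^*$;*

2° *$\lim_k\Phi_k(x)=+\infty$ at every point of a dense subset of $X\setminus\Omega$;*

3° *$\limsup_k\sup_W\Phi_k<+\infty$ for every weakly compact inner set $W$;*

4° *$\Phi_k\ge-\varepsilon_k(1+|f|)$ wherever $f$ is finite, with $\varepsilon_k\to0$.*

*Then the method converges. If the $\Phi_k$ are also lower semicontinuous, then $F_k$ attains its minimum for all large $k$.*

If $f$ is convex and finite at an interior point of $\Omega$, one may take $S=\operatorname{int}\Omega$. Conditions 1°, 3° and 4° hold for all nonnegative penalties that vanish on $\Omega$. For these, only the pointwise condition 2° has to be checked.

Theorem 1 extends the first theorem of Kaplan [1]. There $X=\mathbb R^n$, the set $\Omega$ is solid and compact, and $f$ is finite and convex. The $\Phi_k$ are finite, quasi-convex, and convex on the closed $\delta$-neighbourhood $\Omega_\delta$ of $\Omega$. They tend to $0$ in $\operatorname{int}\Omega$ and to $+\infty$ outside $\Omega$.

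In that setting the convergence is uniform on compact subsets of $\operatorname{int}\Omega$ [2, Theorem 10.8], which gives 3°. If $|\Phi_k|\le\eta_k$ on a ball $z+\rho B\subset\Omega$, convexity gives $\Phi_k(x)\ge-2\eta_k\max(1,\|x-z\|/\rho)$ on $\Omega_\delta$. Hence Theorem 1 applies to $f$ redefined as $+\infty$ outside $\Omega_{\delta/2}$. The minimizers of $F_k$ over $\Omega_{\delta/2}$ are eventually interior to that set, and they are the absolute minimizers when $\Phi_k$ is convex on all of $\mathbb R^n$. Some such proviso is needed in [1]: for $\Omega=[-1,1]$, $f(x)=x$ and $\Phi_k=k\min(\operatorname{dist}(\cdot,\Omega),\delta)$, no $F_k$ is bounded below.

The finite-dimensional result is now part of the theory of epi-convergence, see [3] and [4, Theorem 7.17]. In infinite dimensions one needs Mosco's lower estimate along weakly convergent sequences [5]. The closest results known to me derive it from monotonicity in $k$ [6], from equi-semicontinuity [3, 7], or from convergence of distance functions together with a Kadec property of the dual norm [8]. The comparison of pointwise and $\Gamma$-convergence in [9] concerns locally equibounded sequences, so it excludes penalties. Theorem 1 uses none of these assumptions. It holds in every Banach space and requires no uniform growth outside $\Omega$.

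The additional hypotheses cannot be omitted, even for convex data. Let $\Omega$ be the unit ball of $\ell_2$, with standard basis $e_k$. Each of the following examples satisfies all the hypotheses except the one named.

- *Condition 3°.* Take $\Phi_k(x)=k\operatorname{dist}(x-4\langle x,e_k\rangle e_1,\Omega)$ and $f(x)=\|x-2e_1\|^2$. Then $F_k(2e_1+e_k/2)=1/4<1=f^*$ for $k\ge2$.
- *Condition 4°.* Take $\Phi_k(x)=k\operatorname{dist}(x,\Omega)+\langle x,e_k\rangle$ and $f(x)=\|x\|^2$. Then $\inf F_k=-1/4<0=f^*$.
- *The condition on level sets.* Take $\Phi_k(x)=k\operatorname{dist}(x,\Omega+\mathbb Re_k)$ and $f(x)=\sum_j\langle x,e_j\rangle/j$. Then $\inf F_k=-\infty$.

For convex problems in Hilbert space, a prescribed accuracy in the optimal value requires 2° at only finitely many points. Their number does not depend on the dimension.

**Theorem 2.** *Let $X$ be a Hilbert space and $rB\subset\Omega$ with $r>0$. Let $f$ be convex and lower semicontinuous, with bounded level sets and $f(0)<+\infty$. Put $d=f(0)-f^*$ and $R=\sup\{\|x\|:f(x)\le f^*\}$.*

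*For every $N\ge1$ there are at most $N$ points $y_i\notin\Omega$ and a weakly compact inner set $W$ with the following property. If $\Phi\ge0$ is quasi-convex and $\Phi(y_i)>\max\{\sup_W\Phi,\ f^*-\inf_Xf\}$ for all $i$, then*
$$\inf(f+\Phi)\ge f^*-\frac{dR}{r\sqrt N}.\tag{1}$$

*The order $N^{-1/2}$ is exact. For every $N$ there is such a problem in $\mathbb R^{2N+1}$, with $r=1/\sqrt2$, $d=1$ and $R\le2$, for which the following holds. Given any $N$ points outside $\Omega$, there are convex functions $\Phi\ge0$ that vanish on $\Omega$, are arbitrarily large at these points, and satisfy $\inf(f+\Phi)\le f^*-1/(2\sqrt N)$.*

Thus, for nonnegative quasi-convex penalties satisfying 1° and 3°, divergence at the points $y_i$ alone places all limit points of $\inf F_k$ within $dR/(r\sqrt N)$ of $f^*$. The points do not depend on the penalties. They are constructed from a solution of the problem, so this is an existence statement and not an algorithm. The rate comes from Maurey's sampling argument [10], as in the dimension-free Helly theorem of [11].

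The constraint sets of variational problems often have no interior. If the level sets of $f$ are compact in norm, solidity can be relaxed and 3° can be dropped.

**Theorem 3.** *Let the linear span of $\Omega-\Omega$ be $X$, and let the level sets of $f$ be norm compact. Let the $\Phi_k$ be quasi-convex and lower semicontinuous and satisfy 4°. Suppose that $\limsup_k\Phi_k(x)\le0$ for every $x\in\Omega$ and $\lim_k\Phi_k(x)=+\infty$ for every $x\notin\Omega$. Then $F_k$ attains its minimum for all large $k$, and the method converges, with norm convergence in place of weak convergence.*

Apart from hyperplanes, no further sets can be admitted in Theorem 3, or in Theorem 1 when $X$ is reflexive. Call $\{\Phi_k\}$ an *exterior sequence* if its terms are convex, continuous, nonnegative and zero on $\Omega$, and tend to $+\infty$ at every point outside $\Omega$.

**Theorem 4.** *(a) The method converges for all exterior sequences and all convex $f$ with norm compact level sets if and only if $\Omega-\Omega$ spans $X$ or $\Omega$ is a closed hyperplane.*

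*(b) Let $X$ be reflexive. The method converges for all exterior sequences and all convex $f$ with weakly compact level sets if and only if $\Omega$ is solid or is a closed hyperplane. For every other $\Omega$ it fails with an objective $f=\ell+\varepsilon\|\cdot\|^2$, where $\ell\in X^*$ and $\varepsilon>0$.*

That pointwise divergence is insufficient for a one-point set in the plane was observed in [12, Example 7].

**2.** We turn to the proofs. When $rB\subset\Omega$, we write $p(x)=\inf\{\lambda>0:x\in\lambda\Omega\}$ for the gauge of $\Omega$. It is nonnegative, sublinear and $1/r$-Lipschitz, and $\Omega=\{p\le1\}$. For $\theta<1$ the set $\{p\le\theta\}$ is inner.

The main step is to replace a weakly convergent sequence by one fixed exterior point. The selection in its proof is modelled on Mazur's construction of basic sequences.

**Lemma 1.** *Let $\Omega$ be solid, let $x_k\rightharpoonup x\notin\Omega$, and let $Y$ be a dense subset of $X\setminus\Omega$. Then there are $y\in Y$, $t\in(0,1)$ and a weakly compact inner set $W$ such that $y\in tx_k+(1-t)W$ for infinitely many $k$.*

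*Proof.* After a translation, $rB\subset\Omega$. We claim that for some $z\in X$ and $s\in(0,1]$,
$$\liminf_k p(z-sx_k)<p(z)-s.\tag{2}$$

Suppose not. Then the functions $(z,s)\mapsto p(z-sx_k)-p(z)+s$ have a nonnegative lower limit at every point of $X\times[0,1]$. They have a common Lipschitz constant, because $\{x_k\}$ is bounded. By taking finite nets, we see that their infima over any fixed compact set also have a nonnegative lower limit.

Put $\varepsilon=(p(x)-1)/3>0$. We can therefore choose $k_1<k_2<\dots$ successively so that
$$p(z-sx_{k_j})\ge p(z)-s-2^{-j}\varepsilon\qquad(z\in Z_j,\ 0\le s\le1),\tag{3}$$
where $Z_j$ is the compact set $\{x-\sum_{i<j}s_ix_{k_i}:0\le s_i\le1\}$.

By Mazur's theorem there are $s_1,\dots,s_m\ge0$ with sum $1$ such that $\|x-\sum_js_jx_{k_j}\|\le r\varepsilon$. Apply (3) with $z=x-\sum_{i<j}s_ix_{k_i}$ and $s=s_j$, and add the inequalities for $j=1,\dots,m$. This gives
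$$\varepsilon\ge p\Big(x-\sum_js_jx_{k_j}\Big)\ge p(x)-1-\varepsilon=2\varepsilon,$$
a contradiction. So (2) holds.

Let $L\ge0$ be the left side of (2). Choose $\alpha$ with $L+s<\alpha<p(z)$, and put $t=s/\alpha\in(0,1)$. The point $y=z/\alpha$ satisfies
$$p(y)>1,\qquad\liminf_kp(y-tx_k)<1-t.$$
Both inequalities persist under small changes of $y$, so we may take $y\in Y$.

For some $\theta<1$, infinitely many of the points $b_k=(y-tx_k)/(1-t)$ then lie in the weakly closed set $\{p\le\theta\}$. They converge weakly. Together with their limit they form the required set $W$. ∎

Lemma 1 also gives a statement about general convex functions. *Let $h$ be convex, lower semicontinuous, and finite and continuous at some point. If convex functions $h_k\le h$ converge to $h$ pointwise, then $\liminf h_k(x_k)\ge h(x)$ whenever $x_k\rightharpoonup x$.* In other words, they converge in the sense of Mosco, without any monotonicity in $k$. Indeed, suppose that $h_k(x_k)\le c<h(x)$ along a subsequence. Apply the lemma to the epigraph of $h$ and the points $(x_k,c)$. It yields $(y,\eta)$ with $h_k(y)\le\eta<h(y)$ for infinitely many $k$, which is impossible.

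The next lemma is the usual compactness argument.

**Lemma 2.** *Let the level sets of $f$ be weakly compact, and let 1° and 4° hold. Assume also:*

(P) *if $k_j\to\infty$, the points $z_j$ lie in one level set of $f$, $z_j\rightharpoonup z$ and $\sup_j\Phi_{k_j}(z_j)<+\infty$, then $z\in\Omega$.*

*Then the method converges. If the $\Phi_k$ are quasi-convex and lower semicontinuous, then $F_k$ attains its minimum for all large $k$.*

*Proof.* The function $f$ is weakly lower semicontinuous and bounded below. Once $\varepsilon_k\le1/2$, condition 4° shows that $F_k$ is bounded below and that
$$\{F_k\le c\}\subset\{f\le\max(0,2c+1)\}.\tag{4}$$
A lower semicontinuous quasi-convex function is weakly lower semicontinuous, so (4) proves the assertion on attainment.

By 1°, $\limsup_k\inf F_k\le f^*$. Let $F_k(x^k)-\inf F_k\to0$. By (4), for large $k$ the points $x^k$ lie in one level set of $f$, and the numbers $f(x^k)$ are bounded. Hence $\Phi_k(x^k)$ is eventually bounded above, and 4° gives $\liminf\Phi_k(x^k)\ge0$.

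By the Eberlein–Šmulian theorem, every subsequence of $x^k$ has a weakly convergent subsequence. Its limit lies in $\Omega$ by (P). Weak lower semicontinuity therefore gives $\liminf f(x^k)\ge f^*$. Since $\limsup F_k(x^k)\le f^*$, we conclude that $f(x^k)\to f^*$, $\Phi_k(x^k)\to0$ and $\inf F_k\to f^*$. Finally, every weak limit $z$ of a subsequence satisfies $f(z)\le f^*$. ∎

*Proof of Theorem 1.* It suffices to verify (P). Suppose that $z\notin\Omega$. Apply Lemma 1 to the sequence $z_j$, with $Y$ the dense set in 2°. By quasi-convexity,
$$\Phi_{k_j}(y)\le\max\{\Phi_{k_j}(z_j),\ \sup_W\Phi_{k_j}\}$$
for infinitely many $j$. By 3° the right side is eventually bounded above. This contradicts 2°. ∎

*Proof of Theorem 2.* Let $x^*$ minimize $f$ on $\Omega$. Since $f$ is finite at an interior point of $\Omega$, the sum rule for subdifferentials gives a vector $\ell$ normal to $\Omega$ at $x^*$ with $-\ell\in\partial f(x^*)$. If $\ell=0$, then $f\ge f^*$ everywhere and no points are needed.

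Otherwise put $\mu=\langle\ell,x^*\rangle=\max_\Omega\langle\ell,\cdot\rangle>0$ and $g=\ell/\mu$. Then $R\ge\|x^*\|>0$, $\langle g,\cdot\rangle\le p$, and
$$f(x)\ge f^*-\mu(\langle g,x\rangle-1)\qquad(x\in X).\tag{5}$$
Taking $x=0$ gives $\mu\le d$.

A continuous convex function on a Hilbert space is Fréchet differentiable on a dense set (Asplund's theorem, see [13]). Let $G$ be the set of Fréchet gradients of $p$. Each gradient satisfies $\langle\nabla p(z),\cdot\rangle\le p$, $\langle\nabla p(z),z\rangle=p(z)$ and $\|\nabla p(z)\|\le1/r$. Thus the support function of $G$ is continuous and equals $p$ on a dense set, hence everywhere. By separation, $g$ lies in the closed convex hull of $G$.

Write a point $\tilde g\in\operatorname{conv}G$ as the mean of a random element of $G$ with finitely many values. The average of $N$ independent copies has mean square distance at most $(r^{-2}-\|\tilde g\|^2)/N$ from $\tilde g$. Since $g\ne0$, taking $\tilde g$ close to $g$ yields $g_1,\dots,g_N\in G$ and $\varepsilon\in(0,1)$ with
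$$R\Big\|g-\frac1N\sum_ig_i\Big\|+3\varepsilon\le\frac R{r\sqrt N}.\tag{6}$$

The gradient of $p$ vanishes wherever it exists and $p=0$. So, by homogeneity, each nonzero $g_i$ equals $\nabla p(z_i)$ for some $z_i$ with $p(z_i)=1$. By Fréchet differentiability there is $t\in(0,1)$ such that, for all these $i$,
$$p(z_i-tx)\le1-t\langle g_i,x\rangle+t\varepsilon\qquad(\|x\|\le R).$$
For the same $i$ put $y_i=(1+t\varepsilon)z_i\notin\Omega$. Put $W=\{p\le1-t\varepsilon\}\cap\rho B$, where $\rho=(R+\sum_i\|y_i\|)/(1-t)$.

Let $\Phi$ be as in the theorem, and suppose that $f(x)+\Phi(x)<f^*-dR/(r\sqrt N)$. Then $\|x\|\le R$ and $\Phi(x)<f^*-\inf_Xf$. Moreover, (5) gives $\langle g,x\rangle>1+R/(r\sqrt N)$. By (6), $\langle g_i,x\rangle>1+3\varepsilon$ for some $i$. For this $i$,
$$p(y_i-tx)\le p(z_i-tx)+t\varepsilon\le1-t-t\varepsilon.$$
Hence $(y_i-tx)/(1-t)\in W$, and so $\Phi(y_i)\le\max\{\Phi(x),\sup_W\Phi\}<\Phi(y_i)$. This contradiction proves (1).

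For exactness, take coordinates $\xi_0,\dots,\xi_{2N}$ and let
$$\Omega=\{x:\xi_0+\xi_i\le1,\ i=1,\dots,2N\},\qquad f(x)=-\xi_0-\frac1{2N}\sum_{i=1}^{2N}\xi_i\quad\text{on }2B,$$
with $f=+\infty$ outside $2B$. Then $f^*=-1$, and $r,d,R$ are as stated. Given $N$ exterior points, choose a set $I$ of $N$ indices that contains a violated constraint for each point. Put $\Phi(x)=M\sum_{i\in I}\max(0,\xi_0+\xi_i-1)$, with $M>0$ arbitrary. At the point $x=e_0+N^{-1/2}\sum_{i\ge1,\,i\notin I}e_i$ we have $\|x\|=\sqrt2$, $\Phi(x)=0$ and $f(x)=-1-1/(2\sqrt N)$. ∎

The remaining proofs use a standard step from the open mapping theorem.

**Lemma 3.** *If $K$ is bounded, closed and convex, and the closure of $K-K$ contains $2\rho B$ with $\rho>0$, then $K-K\supset\rho B$.*

*Proof.* Given $v_0\in\rho B$, choose successively $a_j,a_j'\in K$ so that $v_j=2v_{j-1}-(a_j-a_j')\in\rho B$. Then $v_0=\sum_j2^{-j}a_j-\sum_j2^{-j}a_j'$, and both sums belong to $K$. ∎

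*Proof of Theorem 3.* On a norm compact set, weak and norm convergence coincide. By Lemma 2 it therefore suffices to verify (P) for $z_j\to z$ in norm.

Assume that $0\in\Omega$. The sets
$$K_m=\{x\in\Omega\cap mB:\ \Phi_k(x)\le1\text{ for all }k\ge m\}$$
are bounded, closed and convex, and they increase to $\Omega$. Every vector has the form $sa-s'a'$ with $a,a'\in\Omega$ and $s,s'\ge0$. Hence $X=\bigcup_mm(K_m-K_m)$. By Baire's theorem, the closure of some $K_m-K_m$ has an interior point. Being convex and symmetric, it contains a ball about $0$. By Lemma 3, $K_m-K_m\supset\rho B$ for some $\rho>0$.

Suppose that $z\notin\Omega$. Passing to a subsequence, we may assume that $k_j\ge m$ and $z_j-z=2^{-j}(a_j-a_j')$ with $a_j,a_j'\in K_m$. Put $\sigma=\sum_{j\ge q}2^{-j}$ and
$$y=\frac1{1+\sigma}\Big(z+\sum_{j\ge q}2^{-j}a_j\Big).$$
This point tends to $z$ as $q\to\infty$, so we can fix $q$ with $y\notin\Omega$. For every $i\ge q$,
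$$y=\frac{z_i+\sigma c_i}{1+\sigma},\qquad c_i=\frac1\sigma\Big(2^{-i}a_i'+\sum_{j\ge q,\ j\ne i}2^{-j}a_j\Big)\in K_m.$$
Therefore $\Phi_{k_i}(y)\le\max\{\Phi_{k_i}(z_i),1\}$, which contradicts $\Phi_k(y)\to+\infty$. ∎

*Proof of Theorem 4.* Assume that $0\in\Omega$.

*Sufficiency.* By Theorems 1 and 3, only a hyperplane $\Omega=\ker h$ remains to be treated. We verify (P). Suppose that $h(z)\ne0$, and put $y=z/2$ and $t_j=h(y)/h(z_j)$, so that $t_j\to1/2$. For large $j$ we have $(y-t_jz_j)/(1-t_j)\in\Omega$. Hence $\Phi_{k_j}(y)\le\Phi_{k_j}(z_j)$, which is impossible.

*Necessity.* We shall find $x\notin\Omega$, points $x_k=x+u_k$ with $u_k\rightharpoonup0$, and numbers $A_k>0$ such that
$$\Phi_k=A_k\operatorname{dist}(\cdot,\ \Omega+[0,1]x_k)$$
tends to $+\infty$ at every point outside $\Omega$. In part (a) we shall also have $\|u_k\|\to0$. Then $\{\Phi_k\}$ is an exterior sequence and $\Phi_k(x_k)=0$.

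This is enough. Choose $\ell\in X^*$ with $\ell(x)<\inf_\Omega\ell$. In (a), let $f=\ell$ on the compact set $\overline{\operatorname{conv}}\{0,x_1,x_2,\dots\}$ and $f=+\infty$ elsewhere. In (b), let $f=\ell+\varepsilon\|\cdot\|^2$ with $\varepsilon$ small. In both cases
$$\limsup_k\inf F_k\le\limsup_kf(x_k)<\inf_\Omega\ell\le f^*.$$

If $\Phi_k(y)$ does not tend to $+\infty$, then along a subsequence there are points
$$w_k=b_k+\lambda_kx_k,\qquad b_k\in\Omega,\quad0\le\lambda_k\le1,\quad\|y-w_k\|=O(1/A_k).\tag{7}$$
In both cases below $A_k\to\infty$. It therefore suffices to show that (7) forces $\lambda_k\to0$, since then $y=\lim b_k\in\Omega$.

*Case 1: $\operatorname{span}\Omega\ne X$, and $\Omega$ is not a closed hyperplane.* There is $x\notin\Omega$ with $\operatorname{span}(\Omega\cup\{x\})\ne X$. Indeed, take $x\in\operatorname{span}\Omega\setminus\Omega$ if this set is nonempty. Otherwise $\Omega$ is a closed subspace of codimension at least two, and any $x\notin\Omega$ will do.

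The set $D=\Omega+[0,1]x$ is closed and convex, contains $0$, and does not span $X$. By Lemma 3, the closure $M$ of $(D\cap B)-(D\cap B)$ contains no ball about $0$. Choose $u_k\notin k^2M$ with $\|u_k\|\le1/k$. Put $\delta_k=\operatorname{dist}(u_k,k^2M)\in(0,1/k]$ and $A_k=k^2/\delta_k$.

In (7), the points $d_k=w_k-\lambda_ku_k$ belong to $D$ and tend to $y$, so $y\in D$. For large $k$ we therefore have $y-d_k\in kM$ and $\|w_k-y\|<\delta_k/k$. If $\lambda_k\ge1/k$ for such a $k$, the identity
$$u_k=\frac{y-d_k}{\lambda_k}+\frac{w_k-y}{\lambda_k}$$
gives $\operatorname{dist}(u_k,k^2M)<\delta_k$, which is false. Hence $\lambda_k\to0$.

*Case 2: $X$ is reflexive, $\operatorname{span}\Omega=X$, and $\operatorname{int}\Omega=\emptyset$.* The argument here is akin to the description of compactly epi-Lipschitzian convex sets in [14]. Put $K=\Omega\cap B$. We first show that for every finite-dimensional subspace $E$ and every $\varepsilon>0$ there is $h\in X^*$ with
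$$\|h\|=1,\qquad\sup_Kh+\|h|_E\|<\varepsilon.\tag{8}$$

Since $\Omega$ spans $X$, the subspace $E$ has a basis of vectors $a_i-a_i'$ with $a_i,a_i'\in K$. Let $a$ be the average of the midpoints $(a_i+a_i')/2$, or $a=0$ if $E=\{0\}$. Then $a+\eta(B\cap E)\subset K$ for some $\eta>0$. The closed convex set $C=K+(B\cap E)$ thus satisfies $a+\eta C\subset(1+\eta)K$, so it has no interior. Separating $C$ from a point outside it of norm less than $\varepsilon$ gives (8).

Start with $E_1=\{0\}$, and let $h_k$ satisfy (8) for $E=E_k$ and $\varepsilon=1/k$. Choose a finite-dimensional $E_{k+1}\supset E_k$ such that $\|h|_{E_{k+1}}\|\ge\|h\|/2$ for all $h\in\operatorname{span}\{h_1,\dots,h_k\}$. The same estimate then holds, with $\bigcup_kE_k$ in place of $E_{k+1}$, on the closed span of all the $h_k$. A weak limit of a subsequence of $h_k$ lies in this closed span and vanishes on $\bigcup_kE_k$, so it is zero. By reflexivity, $h_k\rightharpoonup0$.

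Choose unit vectors $v_k$ with $h_k(v_k)=-1$. After passing to a subsequence and renumbering, $v_k\rightharpoonup v$. Take $u_k=v_k-v$, any $x\notin\Omega$, and $A_k=k$. Then $h_k(x_k)\to-1$. In (7) the points $b_k$ are bounded, so they lie in a fixed multiple of $K$, and $\limsup h_k(b_k)\le0$. Also $h_k(w_k)\to0$. The identity
$$-\lambda_kh_k(x_k)=h_k(b_k)-h_k(w_k)$$
now gives $\lambda_k\to0$.

Case 1 proves necessity in (a), and the two cases together prove it in (b). ∎

**3.** We apply these results to the kinds of problem for which [1] first passes to finite dimensions by the Ritz method.

Consider first a continuum of constraints $g(x,\tau)\le0$, where $\tau$ ranges over a compact metric space $T$. Let $g$ be finite, convex and continuous in $x\in X$, and continuous in $\tau$ for each fixed $x$. Suppose that $f$ is convex, has weakly compact level sets, and is finite at a point of $S=\{x:\max_\tau g(x,\tau)<0\}$. The function $\max_\tau g(\cdot,\tau)$ is finite, convex and lower semicontinuous, hence continuous. So the feasible set $\Omega$ is solid, and $\inf_Sf=f^*$ by convexity.

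Replace the exponential integral penalty of [1] by finite cubature sums
$$\Phi_k(x)=\sum_jw_{kj}\,e^{A_kg(x,\tau_{kj})},\qquad0<A_k\to\infty.$$
Assume that the weights are positive, that $\sum_jw_{kj}$ is bounded, and that $A_k^{-1}\min_j\log w_{kj}\to0$. Assume also that every nonempty open subset of $T$ contains a node $\tau_{kj}$ for all large $k$.

Then the $\Phi_k$ are nonnegative and uniformly bounded on $\Omega$. They tend to $0$ on $S$ and to $+\infty$ outside $\Omega$. By Theorem 1 the method converges in $X$ itself. The grids need not be nested, and the functions $g(x,\cdot)$ need not be equicontinuous as $x$ ranges over bounded sets.

Next, let $Q\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Let
$$J(u)=a(u,u)-2\int_Q\varphi u\,dx,\qquad\varphi\in L_2(Q),$$
where the bilinear form $a$ is symmetric, continuous and coercive on a space $V$.

For the obstacle problem, $V=H_0^1(Q)$ and the constraint is $u\ge0$. Take $X=L_2(Q)$ and $\Omega=\{u\ge0\}$, and let $f=J$ on $V$ and $f=+\infty$ elsewhere.

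For the Signorini problem, $V=H^1(Q)$ and the constraint is $u|_\Gamma\ge0$. Take $X=L_2(Q)\times L_2(\Gamma)$ and $\Omega=\{(u,w):w\ge0\}$. Let $f(u,w)=J(u)$ if $u\in V$ and $w=u|_\Gamma$, and $f=+\infty$ otherwise.

In both problems $\Omega$ has no interior, but $\Omega-\Omega=X$. The level sets of $f$ are compact, by the compactness of the embedding and of the trace. Theorem 3 therefore applies to all nonnegative lower semicontinuous quasi-convex penalties on $X$ that tend pointwise to $0$ on $\Omega$ and to $+\infty$ outside it. The minimizers $u^k$ converge weakly in $V$ to the unique solution $u$, and $J(u^k)\to J(u)$. Hence $a(u^k,u^k)\to a(u,u)$, and so $\|u^k-u\|_V\to0$.

The space on which the penalties are defined matters. The cone $\{u\ge0\}$ has no interior in $H_0^1(Q)$. By Theorem 4(b), some exterior sequence on that space fails for a strongly convex quadratic objective. The same is true of the elastic-plastic constraint $|\nabla u|\le1$ in $H_0^1(Q)$, whose feasible set spans only Lipschitz functions. In these settings a convergence proof must use more about the penalties than their convexity and their pointwise limits.
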